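# Limits of Consistent Heritability Estimation in High-Dimensional Kernel Linear Mixed-Effects Models with Worst-Case Genotyping Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency theorems for restricted maximum likelihood (REML) in kernel linear mixed models assume that the $n\times p$ genotype matrix is recorded correctly. We determine how many of its entries may be wrong. We assume independent bounded markers with known distributions, $n=O(p)$, a bounded variance ratio, and an intercept as the only fixed effect. The kernel is a weighted product kernel, or a smooth inner-product or Euclidean distance kernel with a nonzero linear term. If up to $N$ errors may depend on the phenotypes, the minimax rate for the variance ratio is $\min\{1,\sqrt p/n+N/n^{3/2}\}$, and a linear-time estimator attains it. When $n\asymp p$, REML is uniformly consistent only for $N=o(n)$. If the errors may depend on the genotypes but not on the phenotypes, consistent estimation is possible when $p=o(n^2)$ and $N=o(n^{3/2}p^{1/2})$. These conditions are also necessary when $p=O(n)$ or $p\gg n\log^2n$, and are necessary up to a factor $\sqrt{\log n}$ in between.

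**Keywords:** mixed effects models; kernel matrix; genotyping error; minimax lower bound; transportation inequality

**MSC:** 62C20; 62F35; 62J10

## 1. Introduction

The heritability of a quantitative trait is often estimated by comparing the phenotypic similarity of unrelated individuals with their similarity at many single-nucleotide polymorphisms (SNPs) [1]. The usual tool is REML in a linear mixed model (LMM). Jiang et al. [2] proved its consistency for the linear kernel when the sample size $n$ is proportional to the number $p$ of SNPs. Shen and Lu [3] extended the theory to weighted product, inner-product and Euclidean distance kernels. They named correct specification of the kernel as the first limitation of their results.

Even when the kernel function is right, the kernel matrix is computed from genotype calls, and some calls are wrong. Errors related to the phenotype, called *differential* errors, are a known hazard in association studies [4] and motivate strict quality control in heritability studies [5]. The stability of REML under perturbations of the genotypes has been disputed [6,7]. Steinsaltz et al. [8] analyzed the likelihood estimator under several model violations, including measurement error. Gal et al. [9] gave general bias formulas for moment estimators under misspecification.

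These studies concern particular estimators. Optimality is understood when there are no errors: for the linear kernel and independent SNPs the rate is $\sqrt p/n$ [10,11], and REML attains it [12]. Minimax theory for corrupted entries has concentrated on population means, covariances and precision matrices [13–15]. It does not settle our problem, because the information on heritability lies in the *sampling fluctuation* of the kernel matrix. We know of no earlier minimax result for variance components with a corrupted design.

In this paper we find how far the assumption of correct genotypes can be relaxed, for the three kernel classes of [3]. Under Assumptions 1 and 2 below, with $p=o(n^2)$, there are three thresholds.

- The best estimator tolerates $o(n^{3/2})$ differential errors and no more. This number does not grow with $p$.
- When $n\asymp p$, REML tolerates $o(n)$ differential errors and no more.
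- The best estimator tolerates $o(n^{3/2}p^{1/2})$ errors that do not depend on the phenotypes. This is sharp if $p=O(n)$ or $p\gg n\log^2n$.

The third threshold rests on a result about random matrices, which gives the number of entries that must be changed to hide a Gram matrix.

Section 2 describes the model, recalls the tools and states the theorems. Section 3 applies them to common kernels, and Section 4 discusses limitations. All proofs are in Appendix A.

**Notations:** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle U,V\rangle=\operatorname{tr}(U^TV)$. The number of entries in which two arrays differ is $\operatorname{ham}(\cdot,\cdot)$. We write KL for relative entropy, TV for total variation distance and Ent for Shannon entropy. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $B,\Lambda,\Gamma$ and $f$, introduced below. Limits are taken as $n\to\infty$.

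## 2. Materials and Methods

### 2.1. The Model and the Error Mechanisms

Let $G$ be the $n\times p$ matrix of true standardized genotypes, with rows $g_1,\dots,g_n$. Given $G$, the phenotypes are
$$y=\mu\mathbf 1+a+\epsilon,\qquad a\sim\mathcal N(0,\sigma_a^2K(G)),\qquad \epsilon\sim\mathcal N(0,\sigma_\epsilon^2I),\tag{1}$$
with $a$ and $\epsilon$ independent. The unknown parameters are $\mu\in\mathbb R$, $\sigma_\epsilon^2>0$ and $\gamma=\sigma_a^2/\sigma_\epsilon^2\in[0,\Gamma]$.

**Assumption 1.** We have $n\le\Lambda p$. The entries of $G$ are independent. Those in column $j$ have a known law $\nu_j$ with mean 0, variance 1 and finite support $\mathcal A_j\subset[-B,B]$. The law of $G$ is denoted by $\nu$.

**Assumption 2.** The kernel is a known positive semi-definite function on $[-B,B]^p$ of one of three types, with associated constants $b$ and $v$.

1. *Weighted product:* $K=p^{-1}GWG^T$, where $W$ is diagonal with entries $w_j\in[1/B,B]$ of average 1. Here $b=1$ and $v=0$.
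2. *Inner-product:* $K_{ik}=f(g_i^Tg_k/p)$ for a fixed $f\in C^2[-B^2,B^2]$. Here $b=f'(0)$ and $v=f(1)-f(0)-b$.
3. *Euclidean distance:* $K_{ik}=f(\|g_i-g_k\|^2/p)$ for a fixed $f\in C^2[0,4B^2]$. Here $b=-2f'(2)$ and $v=f(0)-f(2)-b$.

We require $b>0$ and $v\ge0$.

The condition $v\ge0$ follows by convexity from the monotonicity conditions imposed on $f$ in [3]. Section 3 shows that $b>0$ is needed. In cases 2 and 3 put $W=I$. In all cases define
$$S=S(G)=\frac{GWG^T}{p},\qquad h=\frac{b\gamma}{1+(b+v)\gamma},\qquad\sigma^2=\sigma_\epsilon^2\{1+(b+v)\gamma\}.$$
The parameter $h$ is the additive heritability. The map $\gamma\mapsto h$ is bi-Lipschitz from $[0,\Gamma]$ onto an interval $[0,h_{\max}]$ with $h_{\max}<1$. All our rates therefore hold equally for $\gamma$ and $h$.

The analyst observes $(\tilde G,y)$, where $\tilde G_{ij}\in\mathcal A_j$ and $\operatorname{ham}(G,\tilde G)\le N$.

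- A **differential mechanism** is any conditional law of such a $\tilde G$ given $(G,y)$.
- A **nondifferential mechanism** is one for which $\tilde G$ and $y$ are independent given $G$.

The budget $N$ is known and the mechanism is not. An estimator is **uniformly consistent** for a class of mechanisms if $\sup\mathbb P(|\hat\gamma-\gamma|>t)\to0$ for each $t>0$. The supremum runs over all parameters and all mechanisms in the class.

Let the columns of $A\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $z=A^Ty$. The REML estimator computed from the recorded genotypes maximizes, over $[0,\Gamma]$,
$$\tilde\ell(\gamma)=-\log(z^T\tilde\Sigma_\gamma^{-1}z)-\frac{\log\det\tilde\Sigma_\gamma}{n-1},\qquad\tilde\Sigma_\gamma=I+\gamma A^TK(\tilde G)A.$$
We write $\ell$ and $\Sigma_\gamma$ for the same objects computed from $G$.

### 2.2. A Review on Transport and Concentration Inequalities

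We use three published results.

**Theorem 1** (Marton [16])**.** *Let $\pi_0$ be a product measure on a product of $k$ finite sets, and let $\pi$ be any probability measure on that space. There is a coupling of $X\sim\pi$ and $X_0\sim\pi_0$ with $\mathbb E\operatorname{ham}(X,X_0)\le\{k\,\mathrm{KL}(\pi\|\pi_0)/2\}^{1/2}$.*

**Theorem 2** (Talagrand [17])**.** *Let $X$ have independent coordinates in $[-1,1]$, and let $\varphi$ be convex and 1-Lipschitz for the Euclidean norm. If $M$ is a median of $\varphi(X)$, then $\mathbb P(|\varphi(X)-M|\ge t)\le4e^{-t^2/16}$.*

**Theorem 3** (Rio [18])**.** *Let $X_1,\dots,X_k$ be independent and centered, with total variance $V>0$. The quadratic Wasserstein distance satisfies $W_2^2(\sum_jX_j,\mathcal N(0,V))\le C_0\sum_j\mathbb EX_j^4/V$ for an absolute constant $C_0$.*

We also need three lemmas. Let $P_\gamma$ be the law of $(G,z)$ under (1) with $\sigma^2=1$. Let $Q_h$ be its law in the linear model
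$$y=Gu+e,\qquad u_j\sim\mathcal N(0,hw_j/p),\qquad e_i\sim\mathcal N(0,1-h),\tag{2}$$
where $G$, the $u_j$ and the $e_i$ are independent. The first lemma is a relative entropy form of El Karoui's linearization [19], which also underlies [3].

**Lemma 1.** *Under Assumptions 1 and 2, $\mathrm{KL}(P_\gamma\|Q_h)\le C\gamma^2n/p$ and $\mathrm{KL}(P_\gamma\|P_0)\le C\gamma^2n^2/p$. Both bounds also hold if $b=0$.*

For $\eta\in(0,1]$, let $G^\eta$ be obtained from $G$ by redrawing each entry from its law, independently with probability $\eta$. The next lemma shows that this operation imitates a lower heritability.

**Lemma 2.** *In model (2), with $h\le h_{\max}$, the law of $(G^\eta,z)$ has relative entropy at most $Chn/p$ with respect to $Q_{(1-\eta)^2h}$.*

**Lemma 3.** *Let $H=A^TSA-(n-1)^{-1}\operatorname{tr}(A^TSA)I$. With probability tending to one, $\|S-I\|\le C\sqrt{n/p}$ and $\|H\|_F^2\ge cn^2/p$.*

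### 2.3. Limits of Consistency in Kernel LMMs

Assumptions 1 and 2 are in force throughout this section.

#### 2.3.1. Differential Errors

Let $m=\lfloor n/2\rfloor$. For $i\le m$ put
$$d_{ij}=\frac{G_{2i-1,j}-G_{2i,j}}{\sqrt2},\qquad s_i=\operatorname{sign}(y_{2i-1}-y_{2i}),$$
and define
$$\Psi(G,y)=\sum_{j=1}^p\left\{\prod_{i=1}^m\cos\frac{d_{ij}}{\sqrt m}-\cos\left(\sum_{i=1}^m\frac{s_id_{ij}}{\sqrt m}\right)\right\},\qquad M(h)=e^{-1/2}\sum_{j=1}^p\left(1-e^{-mhw_j/(\pi p)}\right).$$
Let $\hat h$ minimize $|M(h)-\Psi(\tilde G,y)|$ over $[0,h_{\max}]$, and let $\hat\gamma_{\cos}$ be the corresponding value of $\gamma$. This takes $O(np)$ operations and one monotone scalar inversion, and it does not use $N$.

The estimator measures the polygenic inflation of association statistics [20] through their empirical characteristic function. Jin and Cai [21] used that device to estimate null distributions in multiple testing.

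**Theorem 4.** *Let $r_n=\min\{1,\ \sqrt p/n+N/n^{3/2}\}$.*

*(a) Uniformly over the parameters and over differential mechanisms, $|\hat\gamma_{\cos}-\gamma|=O_p(r_n)$.*

*(b) For every estimator $\hat\gamma$, there are parameters and a differential mechanism with $\mathbb P(|\hat\gamma-\gamma|\ge cr_n)\ge1/3$.*

*Thus a uniformly consistent estimator exists if and only if $p=o(n^2)$ and $N=o(n^{3/2})$.*

The proof of (b) changes at most $C\gamma n^{3/2}$ entries on average. The resulting matrix has exactly the law $\nu$ and is independent of $z$, so no quality check based on genotypes alone can detect the change. The use of concentration of measure to construct small corruptions appears in Mahloujifar et al. [22].

#### 2.3.2. REML under Differential Errors

In the regime of [2,3], REML falls short of this limit by a factor $\sqrt n$.

**Theorem 5.** *Suppose that $n/p\to\tau\in(0,\infty)$. Then REML is uniformly consistent under differential mechanisms if and only if $N=o(n)$. If $N\ne o(n)$, it fails at $\gamma=0$ under errors confined to a single SNP.*

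#### 2.3.3. Nondifferential Errors

A mechanism that cannot see $y$ has to obscure the matrix $S-I$, whose squared Frobenius norm is of order $n^2/p$. The next theorem gives the cost of doing so. Let $T$ be the integer matrix with entries $T_{ik}=\lfloor pS_{ik}\rfloor$.

**Theorem 6.** *(a) Let $\theta=N/(n^{3/2}p^{1/2})\in(0,1]$. There is a map $\tilde G\mapsto\hat S$ such that, with probability tending to one,*
$$\|\hat S-S\|_F^2\le C\theta^{1/3}n^2/p\quad\text{for every }\tilde G\text{ with }\operatorname{ham}(G,\tilde G)\le N.$$

*(b) Let $p\le n^2$ and $\eta\in(0,1]$. From $G$ and independent randomness, one can generate $\tilde G$ so that $(T,\tilde G)$ has the same law as $(T,G^\eta)$ and*
$$\mathbb E\operatorname{ham}(G,\tilde G)\le C\left(\sqrt\eta\,n^{3/2}p^{1/2}+n^2\log n\right).$$

For $\eta=1$, part (b) gives a matrix with law $\nu$ that is independent of the rounded Gram matrix of $G$. When $p\gg n\log^2n$, it differs from $G$ in an expected fraction $O(\sqrt{n/p})$ of the entries. Part (a) shows that this order cannot be reduced.

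Part (a) follows the minimum distance principle of projecting onto a set of well-behaved data sets [23,24]. Part (b) applies Theorem 1 to blocks of columns of geometrically decreasing size.

**Theorem 7.** *Consider nondifferential mechanisms.*

*(a) If $p=o(n^2)$ and $N=o(n^{3/2}p^{1/2})$, a uniformly consistent estimator exists.*

*(b) Suppose that a uniformly consistent estimator exists. Then $p=o(n^2)$ and $N=o(n^{3/2}(p\log n)^{1/2})$. If in addition $p=O(n)$ or $p/(n\log^2n)\to\infty$, then $N=o(n^{3/2}p^{1/2})$.*

## 3. Results

### 3.1. Commonly Used Kernels

Consider independent SNPs in Hardy–Weinberg equilibrium, with minor allele frequencies in $[0.05,0.5]$ and population standardization. They satisfy Assumption 1 with $B=7$, provided that $n=O(p)$. The following kernels satisfy Assumption 2.

- The weighted product kernel with the logarithmic frequency weights of [3], rescaled to have average 1.
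- The polynomial kernel $f(x)=(c_1+x)^2$ with $c_1>0$, for which $b=2c_1$ and $v=1$.
- The Gaussian kernel $f(x)=e^{-x/(2\phi)}$ with fixed $\phi>0$, for which $b=\phi^{-1}e^{-1/\phi}$ and $v=1-(1+\phi^{-1})e^{-1/\phi}$.

The kernel $f(x)=x^2$, used in the data analysis of [3], has $b=0$. Then $h=0$ for every $\gamma$, and Lemma 1 gives $\mathrm{TV}(P_\gamma,P_{\gamma'})\le C(\gamma+\gamma')$. Hence no function of $(G,z)$ is consistent at two distinct small values of $\gamma$, even without errors. In particular, Theorem 6 of [3] needs the additional hypothesis $f'(0)>0$.

### 3.2. Tolerable Error Rates

Table 1 expresses the thresholds as fractions of the $np$ genotype calls. They have the same order for all kernels in Assumption 2.

**Table 1.** Tolerable errors under Assumptions 1 and 2, with $p=o(n^2)$.

| Errors | Estimator | Number | Fraction | Sharp when |
|---|---|---|---|---|
| Differential | REML, with $n\asymp p$ | $o(n)$ | $o(1/p)$ | always |
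| Differential | Best possible | $o(n^{3/2})$ | $o(\sqrt n/p)$ | always |
| Nondifferential | Best possible | $o(n^{3/2}p^{1/2})$ | $o(\sqrt{n/p})$ | $p=O(n)$ or $p\gg n\log^2n$ |

## 4. Discussion

For a fixed sample size, the tolerable rate of differential errors is inversely proportional to the number of SNPs. A small fixed error rate per SNP is therefore not enough in the worst case. Keeping the laboratory blind to the phenotypes raises the tolerable number of errors by a factor of order at least $\sqrt p$, provided that it makes the errors nondifferential.

Three questions remain. First, Theorem 7 leaves a gap of at most $\sqrt{\log n}$ when $n\ll p\lesssim n\log^2n$. It also gives a threshold rather than a minimax rate, and its estimator requires an exhaustive search.

Second, the upper bounds assume independent SNPs, known standardization and no covariates. The lower bounds apply to any larger model containing ours, but the sharp thresholds under linkage disequilibrium may differ.

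Third, $\hat\gamma_{\cos}$ limits the influence of each SNP. This suits the polygenic model (1), but it would discount a real variant of large effect. The thresholds for sparse genetic architectures need a separate analysis.

## Appendix A. Mathematical Proofs of the Main Results

We use Pinsker's inequality and three elementary facts.

**Gaussian comparison.** If $V_1,V_2\succeq\lambda I$ and $D=V_1-V_2$, adding the two relative entropies gives
$$\mathrm{KL}(\mathcal N(0,V_1)\|\mathcal N(0,V_2))\le\tfrac12\operatorname{tr}(V_2^{-1}DV_1^{-1}D)\le\frac{\|D\|_F^2}{2\lambda^2}.\tag{A1}$$

**Transfer of upper bounds.** Every event $E$ satisfies $P(E)\le\{\mathrm{KL}(P\|Q)+\log2\}/\log\{1/Q(E)\}$. By Lemma 1, uniform $O_p$ and $o_p$ statements under $Q_h$ therefore also hold under $P_\gamma$. This remains true if $\tilde G$ is generated from $G$ by the same mechanism in both models. Our new estimators are invariant to the location and scale of $y$, so it suffices to analyze them in model (2).

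**Two-point bound.** Consider two scenarios with ratios $\gamma,\gamma'$ and with mechanisms that use $y$ only through $z$. Suppose that their laws of $(\tilde G,z)$ are within TV distance $1/4$. Then every estimator errs by at least $|\gamma-\gamma'|/2$, with probability at least $1/3$, in one scenario and for some $\mu$.

To see this, draw $\mu\sim\mathcal N(0,s^2)$. As $s\to\infty$, the law of $(\tilde G,z,\bar y)$ approaches the product of the law of $(\tilde G,z)$ and $\mathcal N(0,s^2)$ in total variation. For large $s$, the two laws of the full data are thus at distance less than $1/3$, and the usual testing bound applies.

### Appendix A.1. Proof of Lemma 1

**Proof.** Put $\psi_i=S_{ii}-1$. Independence and boundedness give $\mathbb E\psi_i^4\le C/p^2$, and $\mathbb ES_{ik}^4\le C/p^2$ for $i\ne k$. Define $R=0$ in case 1. In cases 2 and 3, respectively, define
$$R=K-f(0)\mathbf{11}^T-bS-vI,$$
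$$R=K-f(2)\mathbf{11}^T-f'(2)(\psi\mathbf 1^T+\mathbf 1\psi^T)-bS-vI.$$
For $i\ne k$, the entry $R_{ik}$ is the remainder of a first-order Taylor expansion of $f$. The increment is $S_{ik}$ in case 2 and $\psi_i+\psi_k-2S_{ik}$ in case 3. Hence $|R_{ik}|\le C(S_{ik}^2+\psi_i^2+\psi_k^2)$. On the diagonal, $|R_{ii}|\le C|\psi_i|$ in case 2 and $R_{ii}=0$ in case 3. Since $A^T\mathbf 1=0$,
$$A^TKA=bA^TSA+vI+A^TRA,\qquad\mathbb E\|R\|_F^2\le C\left(\frac{n^2}{p^2}+\frac np\right)\le\frac{Cn}p.\tag{A2}$$

Given $G$, the covariance matrices of $z$ under $P_\gamma$, $Q_h$ and $P_0$ are all at least $cI$. The first two differ by $\sigma_a^2A^TRA$. The first and third differ by $\sigma_a^2A^T\{b(S-I)+R\}A$. Now apply (A1), using $\sigma_a^2\le\gamma$ and $\mathbb E\|S-I\|_F^2\le Cn^2/p$. $\square$

### Appendix A.2. Proof of Lemma 2

**Proof.** Assume $h>0$, since $h=0$ is trivial. Write $G'=G^\eta$ and $\rho=1-(1-\eta)^2$. The pair $(G,G')$ is exchangeable. Thus, given $(G',u)$, the variables $\xi_{ij}=G_{ij}-(1-\eta)G'_{ij}$ are independent, centered and bounded by $2B$, with variances $\eta+\eta(1-\eta)G_{ij}'^2$. We have
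$$y_i=(1-\eta)(G'u)_i+Y_i+e_i,\qquad Y_i=\sum_ju_j\xi_{ij}.$$
Replacing the $Y_i$ by independent $\mathcal N(0,\rho h)$ variables gives exactly $Q_{(1-\eta)^2h}$.

Let $V_i$ be the conditional variance of $Y_i$. Then $\mathbb EV_i=\rho h$ and $\operatorname{Var}V_i\le C\eta^2h^2/p$. Conditionally on $(G',u)$, Theorem 3 and the triangle inequality give
$$W_2^2(Y_i,\mathcal N(0,\rho h))\le C\frac{\sum_ju_j^4}{\sum_ju_j^2}+\frac{2(V_i-\rho h)^2}{\rho h}.$$
A standard normal vector $x\in\mathbb R^p$ satisfies $\mathbb E(\sum x_j^4/\sum x_j^2)=3p/(p+2)$. The right side therefore has expectation at most $Ch/p$.

By joint convexity of relative entropy, $\mathrm{KL}(Y+e_i\|Y'+e_i)\le W_2^2(Y,Y')/\{2(1-h)\}$ for any $Y,Y'$ independent of $e_i$. Sum this over the conditionally independent coordinates and average over $(G',u)$. Discarding $u$ and passing from $y$ to $z$ can only reduce the relative entropy. $\square$

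### Appendix A.3. Proof of Lemma 3

**Proof.** For a unit vector $x$, we have $x^T(S-I)x=p^{-1}\sum_jw_j\{(G^Tx)_j^2-1\}$. The summands are independent, centered and uniformly subexponential. Bernstein's inequality and a $1/4$-net of size at most $9^n$ give $\|S-I\|\le C(\sqrt{n/p}+n/p)\le C\sqrt{n/p}$ with probability tending to one.

The sum $\sum_{i\ne k}S_{ik}^2$ has mean at least $n(n-1)/p$. Its variance is $O(n^3/p^2)$, because terms with disjoint index pairs are independent. Moreover,
$$\|A^T(S-I)A\|_F^2\ge\|S-I\|_F^2-2\|S-I\|^2,\qquad\operatorname{tr}\{A^T(S-I)A\}=O_p(\sqrt{n/p}).$$
These estimates give the bound on $H$. $\square$

### Appendix A.4. Proof of Theorem 4

**Proof of (a).** Changing one genotype changes one $d_{ij}$ by at most $\sqrt2B$. Hence, deterministically,
$$|\Psi(\tilde G,y)-\Psi(G,y)|\le CN/\sqrt n.$$
Since $n\le\Lambda p$, we also have $M'\ge cn$ on $[0,1]$. It therefore suffices to prove that, in model (2) and uniformly in $h\le h_{\max}$,
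$$\Psi(G,y)=M(h)+O_p(\sqrt p).\tag{A3}$$

*Conditional variance.* Let $d_i=(d_{ij})_{j\le p}$. Its coordinates are independent, symmetric and bounded, with variance 1. We have $s_i=\operatorname{sign}(d_i^Tu+e_i')$ for independent $e'_i\sim\mathcal N(0,1-h)$. Given $u$, the vectors $s_id_i$ are i.i.d. By symmetry, their law has density at most 2 with respect to the product law of $d_i$.

Write $t_j=m^{-1/2}\sum_is_id_{ij}$ and fix all the vectors $s_id_i$ but one. Then $\sum_j\cos t_j$ is a sum of $p$ functions, each depending on one coordinate of the remaining vector and each $m^{-1/2}$-Lipschitz. Its variance is at most $p/m$ under the product law, and so at most $2p/m$ under the actual law. The Efron–Stein inequality gives $\operatorname{Var}(\sum_j\cos t_j\mid u)\le2p$.

The $p$ products in $\Psi$ are independent, independent of $u$, and bounded by 1. Consequently $\Psi-\mathbb E(\Psi\mid u)=O_p(\sqrt p)$.

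*Conditional mean.* Put
$$\zeta=m^{-1}+\big|\|u\|^2-h\big|+\max_ju_j^2+\sum_j|u_j|^3=O_p(n^{-1}+p^{-1/2}),$$
and work on the event $\zeta\le1$. Write $\mathbb E(e^{\mathrm is_1d_{1j}/\sqrt m}\mid u)=\alpha_j+\mathrm i\beta_j$. Then
$$\alpha_j=\mathbb E\cos(d_{1j}/\sqrt m)=1-\frac1{2m}+O(m^{-2}).$$

Let $q_j$ be the conditional density of $\sum_{k\ne j}u_kd_{1k}+e'_1$. It is symmetric, and its derivatives of each fixed order are bounded because $1-h\ge c$. Thus
$$\mathbb E(s_1\mid d_{1j},u)=\int_{-u_jd_{1j}}^{u_jd_{1j}}q_j=2q_j(0)u_jd_{1j}+O(|u_j|^3).$$
Replace the $d_{1k}$ one at a time by standard normal variables, using a third-order Taylor expansion of the density of $e_1'$. This gives
$$q_j(0)=\{2\pi(1-h+\|u\|^2-u_j^2)\}^{-1/2}+O\Big(\sum_k|u_k|^3\Big)=(2\pi)^{-1/2}+O(\zeta).$$
Therefore
$$\beta_j=\mathbb E\{s_1\sin(d_{1j}/\sqrt m)\mid u\}=\sqrt{2/(\pi m)}\,u_j\{1+O(\zeta)\}.$$

Let $x_j=\sqrt{2m/\pi}\,u_j$. For bounded $\delta$ we have $|\cos(x(1+\delta))-\cos x|\le C|\delta|x^2$. It follows that
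$$\begin{aligned}\mathbb E(\cos t_j\mid u)&=\alpha_j^m(1+\beta_j^2/\alpha_j^2)^{m/2}\cos\{m\arctan(\beta_j/\alpha_j)\}\\&=\alpha_j^m\{\cos x_j+O(u_j^2+\zeta x_j^2)\}.\end{aligned}$$
The $j$th product in $\Psi$ has mean $\alpha_j^m=e^{-1/2}+O(1/m)$. Hence
$$\mathbb E(\Psi\mid u)=e^{-1/2}\sum_j(1-\cos x_j)+O(m\zeta\|u\|^2).$$
The remainder is $O_p(1+n/\sqrt p)=O_p(\sqrt p)$. The main term is a sum of $p$ independent bounded variables and has mean $M(h)$. This proves (A3).

**Proof of (b).** We compare $P_\gamma$ with the error-free law $P_0=\nu\otimes\mathcal N(0,I)$. Let $c_1>0$ be a small constant.

First take $\gamma=c_1\min\{1,\sqrt p/n\}$ and make no errors. Lemma 1 gives $\mathrm{TV}(P_\gamma,P_0)\le Cc_1$.

Next suppose $N\ge1$ and take $\gamma=c_1\min\{1,N/n^{3/2}\}$. Let $\pi_z$ be the conditional law of $G$ given $z$ under $P_\gamma$. The chain rule and Lemma 1 give
$$\mathbb E\,\mathrm{KL}(\pi_z\|\nu)\le\mathrm{KL}(P_\gamma\|P_0)\le C\gamma^2n^2/p.$$
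Given $(G,z)$, draw $G^*$ from the coupling of $\pi_z$ and $\nu$ in Theorem 1. Then $G^*\sim\nu$ is independent of $z$, and by Jensen's inequality,
$$\mathbb E\operatorname{ham}(G,G^*)\le(np\cdot C\gamma^2n^2/p)^{1/2}\le C\gamma n^{3/2}\le Cc_1N.$$
Set $\tilde G=G^*$ if $\operatorname{ham}(G,G^*)\le N$, and $\tilde G=G$ otherwise. The second case has probability at most $Cc_1$.

By Lemma 1, and by Lemma 2 with $\eta=1$, the marginal law of $z$ is within TV distance $C\sqrt\gamma$ of $\mathcal N(0,I)$. The law of $(\tilde G,z)$ is therefore within $C\sqrt{c_1}$ of $P_0$.

For small $c_1$, the two-point bound applies to both choices of $\gamma$. The larger choice is at least $c_1r_n/2$. $\square$

### Appendix A.5. Proof of Theorem 5

**Proof.** *Sufficiency.* Let $\varphi$ be a feature map of the kernel into a Hilbert space, and write $K(g,g')$ for the kernel function. In all three cases,
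$$\|\varphi(g)-\varphi(g')\|^2=K(g,g)+K(g',g')-2K(g,g')\le C\operatorname{ham}(g,g')/p.$$
Define $\Phi x=\sum_ix_i\varphi(g_i)$, and define $\tilde\Phi$ from $\tilde G$ in the same way. Then $\|\tilde\Phi-\Phi\|^2\le CN/p$. Since $x^T\Sigma_\gamma x=\|x\|^2+\gamma\|\Phi Ax\|^2$, the triangle inequality gives
$$(1-\delta)^2\Sigma_\gamma\preceq\tilde\Sigma_\gamma\preceq(1+\delta)^2\Sigma_\gamma,\qquad\delta=C\sqrt{N/p}\to0.$$
Thus $\sup_{\gamma\le\Gamma}|\tilde\ell(\gamma)-\ell(\gamma)|\to0$ deterministically. It remains to show that $\ell$ separates the true value $\gamma_0$ from other values.

Let $\lambda_i$ be the eigenvalues of $A^TKA$. By (A2) and Lemma 3, $\max_i\lambda_i=O_p(1)$, and their empirical variance is bounded below with probability tending to one. Work on the event that this lower bound holds and $\max_i\lambda_i\le L$.

Put $\rho_i=(1+\gamma_0\lambda_i)/(1+\gamma\lambda_i)$. With independent standard normal $\xi_i$, and with bars denoting averages over $i$,
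$$\ell(\gamma_0)-\ell(\gamma)=\log\overline{\rho\xi^2}-\log\overline{\xi^2}-\overline{\log\rho}=\log\bar\rho-\overline{\log\rho}+o_p(1).$$
The error is uniform, because the $\rho_i$ are bounded above and below and are Lipschitz in $\gamma$. Strong concavity of the logarithm bounds the main term below by a constant times the empirical variance of the $\rho_i$. Since $\partial\rho/\partial\lambda=(\gamma_0-\gamma)/(1+\gamma\lambda)^2$, it is at least $c_{L,\tau}(\gamma-\gamma_0)^2$. As $L$ is arbitrary, uniform consistency follows.

*Necessity.* Pass to a subsequence on which $k=\min\{N,n\}\ge c_0n$. Constants may now depend on $c_0$ and $\tau$. Take $\gamma_0=0$, $\mu=0$ and $\sigma_\epsilon=1$, so that $y$ is standard normal and independent of $G$.

For $i\le k$, set $\tilde G_{i1}=\max\mathcal A_1$ if $y_i>0$, and $\tilde G_{i1}=\min\mathcal A_1$ otherwise. Let $x$ and $\tilde x$ be the first columns of $A^TG$ and $A^T\tilde G$. Unit variance forces $\max\mathcal A_1-\min\mathcal A_1\ge2$. Therefore
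$$\tilde x^Tz\ge k\sqrt{2/\pi}+O_p(\sqrt n),\qquad x^Tz=O_p(\sqrt n).$$

Each entry of $S$ changes by at most $C/p$. The derivative of the Taylor remainder in Appendix A.1 is at most $C$ times the increment. So $R_{ii}$ changes by at most $C/p$, and for $i\ne l$, $R_{il}$ changes by at most $Cp^{-1}(|S_{il}|+|\psi_i|+|\psi_l|+p^{-1})$. The change in $R$ is thus $o_p(1)$ in Frobenius norm, and
$$A^TK(\tilde G)A=A^TK(G)A+\frac{bw_1}p(\tilde x\tilde x^T-xx^T)+o_p(1)$$
in operator norm. In particular, this matrix has norm $O_p(1)$.

Independence of $z$ and $G$ gives $\ell'(0)=o_p(1)$. Hence
$$\tilde\ell'(0)=\frac{z^TA^TK(\tilde G)Az}{\|z\|^2}-\frac{\operatorname{tr}(A^TK(\tilde G)A)}{n-1}=\frac{bw_1(\tilde x^Tz)^2}{p\|z\|^2}+o_p(1)\ge c+o_p(1).$$
Also $|\tilde\ell''|\le C\|A^TK(\tilde G)A\|^2=O_p(1)$ on $[0,\Gamma]$. So there is a fixed $c'>0$ such that, for large $n$, $\tilde\ell$ is strictly increasing on $[0,c']$ with probability at least $1/2$. On that event the REML estimate is at least $c'$. $\square$

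### Appendix A.6. Proof of Theorem 6

**Proof of (a).** Write $X=GW^{1/2}$, which has independent, centered and bounded entries. We split each quadratic form in $X$ into a part that is insensitive to single entries and a part that is almost constant.

Let $L=\theta^{-1/2}$ and $\mathcal Z=[-L,L]^{n\times p}$. For symmetric $U$ with $I\preceq U\preceq3I$, define
$$F_U(X)=\max_{Z\in\mathcal Z}\{2\langle Z,X\rangle-\langle Z,U^{-1}Z\rangle\},\qquad D_U(X)=\min_{Z\in\mathcal Z}\|U^{1/2}X-U^{-1/2}Z\|_F.$$
Expanding the square gives
$$\langle U,XX^T\rangle=F_U(X)+D_U(X)^2.\tag{A4}$$

Changing one genotype changes $F_U$ by at most $CL$. The function $D_U$ is the distance from $U^{1/2}X$ to a convex set, so it is convex and $\sqrt3$-Lipschitz in Frobenius norm. Take $Z$ to be $UX$ truncated entrywise at $\pm L$. Hoeffding's inequality then gives
$$\mathbb ED_U^2\le\sum_{i,j}\mathbb E(|(UX)_{ij}|-L)_+^2\le Ce^{-cL^2}np.$$
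A median $m_U$ of $D_U$ therefore satisfies $m_U\le Ce^{-cL^2}\sqrt{np}$.

Let $\mathcal U$ be a $1/2$-net, of size at most $5^{n^2}$, of the operator-norm unit ball of symmetric matrices. Let $\mathcal G$ be the set of genotype matrices satisfying
$$\|S-I\|\le C_1\sqrt{n/p},\qquad|D_U(X)-m_U|\le C_1n\quad\text{for all }U\in2I+\mathcal U.$$
For a large constant $C_1$, Lemma 3, Theorem 2 and a union bound give $\mathbb P(G\in\mathcal G)\to1$.

Suppose that $G,G'\in\mathcal G$ and $\operatorname{ham}(G,G')\le2N$. Put $\Delta=XX^T-X'X'^T$. By (A4), every $U\in2I+\mathcal U$ satisfies
$$|\langle U,\Delta\rangle|\le CLN+Cn(m_U+n).$$
Also $|\operatorname{tr}\Delta|\le CN$, and duality gives $\|\Delta\|_*\le2\max_{U_0\in\mathcal U}\langle U_0,\Delta\rangle$. Hence
$$\frac{\|\Delta\|_*}{n^{3/2}p^{1/2}}\le C\left(L\theta+e^{-cL^2}+\sqrt{n/p}\right).$$
If $\sqrt{n/p}\le\theta^{1/3}$, the right side is at most $C\theta^{1/3}$. Otherwise use the direct bound
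$$\frac{\|\Delta\|_*}{n^{3/2}p^{1/2}}\le\frac{\|X-X'\|_F(\|X\|_F+\|X'\|_F)}{n^{3/2}p^{1/2}}\le\frac{C\sqrt N}n=C\left(\theta\sqrt{p/n}\right)^{1/2}\le C\theta^{1/3}.$$
In either case,
$$\|S(G)-S(G')\|_F^2\le\|S(G)-S(G')\|\cdot\|\Delta\|_*/p\le C\theta^{1/3}n^2/p.$$

Let $\hat G$ be an element of $\mathcal G$ nearest to $\tilde G$ in Hamming distance, and put $\hat S=S(\hat G)$. If $G\in\mathcal G$, then $\operatorname{ham}(G,\hat G)\le2N$, and the last bound applies.

**Proof of (b).** Let $\Omega$ contain each position $(i,j)$ independently with probability $\eta$. Let $Z$ consist of $\Omega$ and the entries of $G$ outside $\Omega$. For a set $E$ of positions, let $\nu_E$ be the product law of the corresponding entries.

It suffices to construct $\tilde G$ that agrees with $G$ outside $\Omega$ and whose restriction to $\Omega$ has conditional law $\nu_\Omega$ given $(Z,T)$. Indeed, $G^\eta$ has this same description.

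Put $r_*=C_2\eta^{-1}n\log n$ for a large constant $C_2$. If $p<r_*$, redraw all of $\Omega$, at expected cost $\eta np\le C_2n^2\log n$. Assume from now on that $p\ge r_*$.

*Step 1: An entropy estimate.* Let $\mathcal F_r$ be generated by $Z$ and the columns of $G$ with index greater than $r$. We claim that
$$\left|\operatorname{Ent}(T\mid\mathcal F_r)-\frac{n(n-1)}4\log(\eta r)\right|\le Cn^2\qquad(r_*\le r\le p).\tag{A5}$$

For the upper bound, $\operatorname{Var}(pS_{ik}\mid\mathcal F_r)$ is at most $C$ times the number of $j\le r$ for which $(i,j)$ or $(k,j)$ lies in $\Omega$. That number has mean at most $2\eta r$. Rounding increases a standard deviation by at most 1. An integer variable of variance $V$ has entropy at most $\frac12\log\{2\pi e(V+1/12)\}$. By Jensen's inequality,
$$\operatorname{Ent}(T_{ik}\mid\mathcal F_r)\le\tfrac12\log(C\eta r).$$
Sum over $k\le i$. Since $p\le n^2$, the diagonal contributes $O(n\log n)$, and the upper bound follows.

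For the lower bound, put $T_i=(T_{ik})_{k<i}$. The vectors $T_2,\dots,T_{i-1}$ are functions of $g_1,\dots,g_{i-1}$, so the chain rule gives
$$\operatorname{Ent}(T\mid\mathcal F_r)\ge\sum_{i=2}^n\operatorname{Ent}(T_i\mid\mathcal F_r,g_1,\dots,g_{i-1}).$$
Obtain $g_i'$ from $g_i$ by redrawing the entries with $(i,j)\in\Omega$ and $j\le r$, and let $T_i'$ be the resulting value of $T_i$. Under the displayed conditioning, $T_i$ and $T_i'$ are i.i.d. Two applications of Jensen's inequality show that the $i$th summand is at least $-\log\mathbb P(T_i=T_i')$, where the probability is unconditional.

Let $\delta=g_i-g_i'$. This vector is independent of $g_1,\dots,g_{i-1}$. For $j\le r$, the variables $\delta_j^2$ are independent and bounded, with mean $2\eta$. Chernoff's bound gives $\mathbb P(\|\delta\|^2<\eta r)\le e^{-c\eta r}$.

The event $T_i=T_i'$ requires $|\sum_jw_j\delta_jG_{kj}|<1$ for all $k<i$. Given $\delta$, these $i-1$ events are independent. If $\|\delta\|^2\ge\eta r$, each has probability at most $C/\sqrt{\eta r}$ by the Berry–Esseen theorem. Thus
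$$\mathbb P(T_i=T_i')\le(C/\sqrt{\eta r})^{i-1}+e^{-c\eta r}.$$
For large $C_2$ we have $e^{-c\eta r}\le n^{-n}\le(\eta r)^{-(i-1)/2}$, because $\eta r\le n^2$. The $i$th summand is therefore at least $\frac{i-1}2\log(\eta r)-Ci$. Summing proves (A5).

*Step 2: The coupling.* Let $r_k=\lceil p/2^k\rceil$, and let $\kappa$ be the last index with $r_\kappa\ge r_*$. For $k<\kappa$, let $\Omega_k$ be the part of $\Omega$ in the columns $r_{k+1}<j\le r_k$. Let $\pi_k$ be the conditional law of $G_{\Omega_k}$ given $(\mathcal F_{r_k},T)$.

Given $\mathcal F_{r_k}$ alone, $G_{\Omega_k}$ has law $\nu_{\Omega_k}$, and revealing it produces $\mathcal F_{r_{k+1}}$. By the symmetry of conditional mutual information, (A5), and $r_k\le2r_{k+1}$,
$$\mathbb E\,\mathrm{KL}(\pi_k\|\nu_{\Omega_k})=\operatorname{Ent}(T\mid\mathcal F_{r_k})-\operatorname{Ent}(T\mid\mathcal F_{r_{k+1}})\le Cn^2.\tag{A6}$$

For $k=0,\dots,\kappa-1$ in turn, generate $\tilde G_{\Omega_k}$ from $G_{\Omega_k}$ by the coupling of $\pi_k$ and $\nu_{\Omega_k}$ in Theorem 1, using fresh randomness. In the first $r_\kappa$ columns, redraw the entries in $\Omega$ independently.

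The blocks generated before step $k$ are functions of $(\mathcal F_{r_k},T)$ and earlier randomness. Given all of these, $G_{\Omega_k}$ still has law $\pi_k$, so $\tilde G_{\Omega_k}$ has law $\nu_{\Omega_k}$. Hence $\tilde G_\Omega$ has law $\nu_\Omega$ given $(Z,T)$, as required.

Finally, $\mathbb E|\Omega_k|\le\eta nr_k$ and $r_\kappa<2r_*$. Theorem 1, the Cauchy–Schwarz inequality and (A6) give
$$\mathbb E\operatorname{ham}(G,\tilde G)\le\sum_{k<\kappa}(C\eta nr_k\cdot n^2)^{1/2}+2\eta nr_*\le C\left(\sqrt\eta\,n^{3/2}p^{1/2}+n^2\log n\right).\qquad\square$$

### Appendix A.7. Proof of Theorem 7

**Proof of (a).** We may assume $N\ge1$ and work in model (2). Take $\hat S$ from Theorem 6(a), and form $\hat H$ from $\hat S$ as in Lemma 3. Define the Haseman–Elston type estimator [25]
$$\hat h=\frac{z^T\hat Hz}{\|\hat H\|_F^2\,\|z\|^2/(n-1)},$$
truncated to $[0,h_{\max}]$ and set to 0 if $\hat H=0$. By Theorem 6(a) and Lemma 3,
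$$\|\hat H-H\|_F\le\|\hat S-S\|_F=o_p(\|H\|_F).$$
Moreover, $\|H\|_F\to\infty$ in probability, since $p=o(n^2)$.

The mechanism is nondifferential. Given $(G,\tilde G)$, the vector $z$ is therefore still centered normal with covariance $(1-h)I+hA^TSA$. Since $\operatorname{tr}\hat H=0$, the conditional mean of $z^T\hat Hz$ is $h\langle\hat H,H\rangle$. On the event $\|S\|\le C$, its conditional variance is at most $C\|\hat H\|_F^2$. Also $\|z\|^2/(n-1)\to1$ in probability. Hence $\hat h-h\to0$ in probability, uniformly in $h$ and in the mechanism.

**Proof of (b).** Theorem 4(b) with $N=0$ shows that $p=o(n^2)$ is necessary, so assume $p\le n^2$. If one of the asserted conditions on $N$ fails, there are a subsequence and a constant $c_0\in(0,1)$ for which one of the following holds:

(I) $N\ge c_0np$;

(II) $n=o(p)$, $N\ge c_0n^{3/2}p^{1/2}$ and $n^2\log n=o(N)$.

Indeed, if $N\gtrsim n^{3/2}(p\log n)^{1/2}$, then (I) holds when $p/(n\log n)$ is bounded, and (II) holds when it tends to infinity. If $N\gtrsim n^{3/2}p^{1/2}$, then (I) holds when $p=O(n)$, and (II) holds when $p/(n\log^2n)\to\infty$.

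In case (I), put $\eta=c_0/2$ and $G^*=G^\eta$. In case (II), take $G^*$ from Theorem 6(b), with a fixed $\eta>0$ that is small in terms of $c_0$. In both cases $\mathbb P\{\operatorname{ham}(G,G^*)>N\}\le1/8$ for large $n$. Set $\tilde G=G^*$ when the budget is respected and $\tilde G=G$ otherwise. This mechanism is nondifferential.

We claim that, in model (2), the laws of $(G^*,z)$ and $(G^\eta,z)$ are at TV distance $o(1)$. In case (I) they coincide. In case (II), $\|S-T/p\|_F\le n/p\to0$. By (A1), replacing the conditional covariance of $z$ with $(1-h)I+hA^TTA/p$ changes either joint law by $O(n/p)$ in total variation. After this replacement, $z$ depends on the genotypes only through $T$, and the two laws coincide by Theorem 6(b).

Fix $\gamma\in(0,\Gamma]$, with heritability $h$, and let $\gamma'<\gamma$ correspond to $(1-\eta)^2h$. Combine the claim with Lemma 2 and two applications of Lemma 1. In the kernel model with ratio $\gamma$, the law of $(\tilde G,z)$ is then within TV distance
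$$1/8+C\sqrt\gamma+o(1)$$
of the error-free law $P_{\gamma'}$. For a sufficiently small fixed $\gamma$, this is eventually below $1/4$. The difference $\gamma-\gamma'$ is positive and does not depend on $n$, so the two-point bound rules out uniform consistency. $\square$
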